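# A Cube-Root Law for Teacher Recovery in Over-Parameterized Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-parameterized two-layer student with absolute value activation and zero population loss has every neuron aligned with a teacher neuron. On a finite training set this fails as soon as there is one spare neuron. We ask whether the *sum* of the student neurons near each teacher neuron still equals that neuron. The answer depends on the student width $m$ through a cube root. For a separated teacher in dimension $d$, and with no regularization, $\widetilde\Theta(d\cdot\min\{m^{1/3},d^{1/2}\})$ Gaussian samples are necessary and sufficient for every interpolating student to recover the teacher exactly in this sense. We also prove local convergence on a fixed sample. With $\widetilde O(d\cdot\min\{m,d^{3/2}\})$ samples, gradient flow on the nonsmooth training loss converges to such a student from every point of small loss. If no neuron vanishes, the rate is linear, because the training loss satisfies a PL inequality that the population loss violates.

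## 1 Introduction

Neural networks are usually trained with more neurons than the target needs, by repeated passes over one training set. The teacher-student setting lets us ask what this procedure finds. The labels come from a small network, and we can compare its neurons with the learned ones.

Zhou, Ge and Jin (2021) studied this question for the population loss. They showed that gradient descent drives any sufficiently small loss to zero, and that at zero loss all student neurons point in teacher directions. Their guarantees do not depend on the student width. Their finite-sample theorem, however, draws a fresh batch of order $d^2/\epsilon^3$ at every step to reach loss $\epsilon$.

On a fixed training set the conclusion itself must change. A neuron can be split into two slightly different directions without changing any training prediction. What survives the split is the *average neuron*, the weighted sum of the students near a teacher neuron, which Zhou et al. use as an intermediate quantity in their proof. This suggests the following question:

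*How many samples force the average neurons of an interpolating student to equal the teacher neurons?*

Counting the teacher's parameters suggests order $d$, and counting the student's suggests order $dm$. Neither is correct.

**Theorem 1 (Informal).** *Fix the number, separation and norms of the teacher neurons, and let $\bar m=\min\{m,d^{3/2}\}$. The sample size at which zero training loss forces all average neurons to equal the teacher neurons is $\widetilde\Theta(d\,\bar m^{1/3})$. With $\widetilde O(d\,\bar m)$ samples, gradient flow converges to such a solution from any point whose training loss is below a constant.*

So width has a statistical cost, which stops growing at $d^{3/2}$ samples. The recovery threshold is tight up to logarithms. We do not know whether the sample size for convergence is tight.

### 1.1 Related Work

**Local convergence.** For students of exactly the teacher's width, finite-sample guarantees are given by Zhong et al. (2017) and Zhang et al. (2019). With spare neurons, the population loss has neither local convexity nor the Polyak-Łojasiewicz (PL) property (Safran et al., 2021). For one ReLU teacher neuron, Xu and Du (2023) proved that the population rate becomes $\Theta(T^{-3})$. Our convergence results allow spare neurons, any separated teacher, and one fixed sample.

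**Recovering teacher neurons.** Akiyama and Suzuki (2021) recover orthogonal teachers from polynomially many samples using a sparsity penalty, and they analyze a gradient method for the penalized loss. Wang et al. (2022) study exact recovery under weight decay. These penalties select among the interpolants, whereas we characterize all interpolants. Tian (2020) proves approximate specialization of student neurons, and Martinelli et al. (2024) recover teachers in experiments by clustering student neurons. To our knowledge, the dependence of exact unregularized recovery on the width was not known for this model.

**Nonnegativity and random cells.** Nonnegative output weights control the norm of any well-fitting network (Gamarnik et al., 2021). For quadratic activation and one teacher neuron, they give exact recovery from $O(d)$ samples at every width (Candès and Li, 2014). Our lower bound shows that this fails for the absolute value. The exponent $3/2$ has a counterpart in stochastic geometry: the zero cell of a Poisson hyperplane tessellation has about $\sqrt{2\pi/3}\,d^{3/2}$ facets in expectation (Kabluchko, 2021). We do not use that result.

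### 1.2 Outline

Section 2 defines the model and Section 3 states the results. Section 4 explains the cube root, and Section 5 presents the main lemmas. Complete proofs are in the appendices.

## 2 Preliminaries

**Teacher and student.** We use the model of Zhou et al. (2021). For $d\ge2$ and $m\ge r$, let
$$f^*(x)=\sum_{i=1}^r|w_i^*\cdot x|,\qquad f(x)=\sum_{j=1}^m\|w_j\|\,|w_j\cdot x|=\sum_{j=1}^m|a_j\cdot x|,\qquad a_j=\|w_j\|w_j .$$
The samples $x_1,\dots,x_N\sim N(0,I_d)$ are independent and are drawn once. With residual $R=f-f^*$, the training loss is $\widehat L(W)=\frac1{2N}\sum_kR(x_k)^2$.

**Assumption.** The lines spanned by the teacher neurons make pairwise angles at least $\Delta\in(0,1]$, and $0<w_{\min}\le\|w_i^*\|\le w_{\max}$.

**Average neurons and cells.** Put $e_i=w_i^*/\|w_i^*\|$ and $s_i(x)=\operatorname{sgn}(e_i\cdot x)$. Let $T_i$ be the set of students whose nearest teacher line is the $i$-th, with ties broken arbitrarily. Changing the sign of a neuron is a symmetry, so we take $a_j\cdot e_i\ge0$ for $j\in T_i$. Let $\delta_j\in[0,\pi/2]$ be the angle between $a_j$ and $e_i$. The average neurons and their errors are
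$$\hat w_i=\sum_{j\in T_i}a_j,\qquad v_i=\hat w_i-w_i^*,\qquad |v|=\sum_i\|v_i\| .$$
The *cell* of teacher $i$ is the cone $\mathcal C_i=\{a: s_i(x_k)\,a\cdot x_k\ge0\text{ for all }k\}$.

**Gradients.** The loss is nonsmooth. By a *gradient* at $W$ we mean any $G=(G_1,\dots,G_m)$ of the form
$$G_j=\|w_j\|(I+\bar w_j\bar w_j^\top)g_j,\qquad g_j=\frac1N\sum_kR(x_k)\sigma_{jk}x_k .$$
Here $\bar w_j=w_j/\|w_j\|$ and $\sigma_{jk}=\operatorname{sgn}(w_j\cdot x_k)$, with any value in $[-1,1]$ allowed at zero. We set $G_j=0$ if $w_j=0$. Every element of the Clarke subdifferential $\partial\widehat L(W)$ has this form.

**Notation.** We write $\ell=\log N$ and $\bar m=\min\{m,d^{3/2}\}$. For functions of the samples, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the empirical probability measure. We put $F=\|R\|_2=(2\widehat L)^{1/2}$. The symbol $\mathbb E$ denotes Gaussian expectation.

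Fix a failure probability $\beta$. The letters $c,C$ denote positive absolute constants. The letter $K$ denotes a quantity bounded by a fixed polynomial in $r,\Delta^{-1},w_{\max},w_{\min}^{-1},\beta^{-1}$. All three may change from line to line. The quantities $K_*,\epsilon_0^{-1},\epsilon_1^{-1},\eta_0^{-1}$ in the hypotheses are sufficiently large polynomials of the same kind, and no $K$ depends on them. None of these quantities depends on $d$, $m$ or $N$.

## 3 Main Results

### 3.1 The Recovery Threshold

**Theorem 2 (Exact Recovery).** *If $N\ge K_*d\,\bar m^{1/3}\ell^3$, then with probability at least $1-\beta$ every student of width $m$ satisfies*
$$\sum_i\|\hat w_i-w_i^*\|\le K\,\widehat L(W)^{1/2}.$$
*Moreover, $\widehat L(W)=0$ if and only if $\hat w_i=w_i^*$ and $w_j\in\mathcal C_i$ for all $i$ and all $j\in T_i$. In that case every nonzero neuron has $\delta_j\le Cd\ell/N$.*

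*If only $N\ge K_*d\ell^3$, then with the same probability every zero-loss student of any width has $|v|\le K(d/N)^3\ell^6$.*

Above the threshold, one can therefore read off the teacher from any interpolant. It suffices to group the nearly parallel neurons, align their signs, and add the vectors $a_j$ in each group.

**Theorem 3 (Lower Bound).** *Suppose $d\ge C$ and*
$$d/\Delta\le N\le c\,d\,\min\{m-r,\,d^{3/2}\}^{1/3}/\ell .$$
*For every teacher, with probability at least $1-C/N$ there is a student of width $m$ with*
$$\widehat L(W)=0\qquad\text{and}\qquad\|\hat w_1-w_1^*\|\ge c\,\|w_1^*\|\,(d/N)^3\ell^{-2}.$$
*Gradient flow converges to such students from a nonempty open set of initializations.*

Deleting samples preserves a failure of recovery, and recovery plainly fails when $N<d$. The two theorems therefore determine the threshold up to logarithms for all $m$. They also determine the worst error between $\widetilde O(d)$ samples and the threshold, which is $\widetilde\Theta((d/N)^3)$.

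### 3.2 Gradient Lower Bound

**Theorem 4.** *If $N\ge K_*d\,\bar m\,\ell^{11}$, then with probability at least $1-\beta$ every gradient $G$ at every $W$ with $\widehat L(W)\le\epsilon_0$ satisfies*
$$\|G\|_F\ge\kappa\,\widehat L(W)^{3/4}\qquad\text{and}\qquad\|G\|_F^2\ge\frac{d^2}{N^2}\min_j\|w_j\|^2\;\widehat L(W),$$
*where $\kappa=1/K$.*

The first inequality excludes spurious stationary points at small loss. The second is a PL inequality.

### 3.3 Local Convergence

**Theorem 5 (Gradient Flow).** *On the event of Theorem 4, every solution of $\dot W\in-\partial\widehat L(W)$ with $\widehat L(W(0))\le\epsilon_0$ converges to a point of zero loss, and*
$$\widehat L(W(t))\le K/t^2,\qquad\sum_i\|\hat w_i(t)-w_i^*\|\le K/t .$$
*If no neuron tends to zero, both quantities decay exponentially.*

When the initial neurons are not too small, a constant step size works as well.

**Theorem 6 (Gradient Descent).** *Let $0<b\le1$ and $N\ge K_*d\,\bar m\,\ell^{11}/b^2$. With probability at least $1-\beta$ the following holds. Suppose $\min_j\|w_j^{(0)}\|\ge b$, $\widehat L(W^{(0)})\le\epsilon_1b^{20}$ and $0<\eta\le\eta_0$. Then for any choice of gradients, the iterates $W^{(t+1)}=W^{(t)}-\eta G^{(t)}$ converge to a student with $\hat w_i=w_i^*$ for all $i$, and*
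$$\widehat L(W^{(t)})\le(1-\eta d^2/N^2)^t .$$

## 4 Population Loss vs. Training Loss

This section is heuristic. Take a single teacher neuron $e$ of unit norm. Two students at angle $\delta$ on opposite sides of $e$ have population loss of order $\delta^3$ (Zhou et al., 2021, Claim 2), which rules out a PL inequality. Their training loss is exactly zero once both enter the teacher's cell. The cell has angular radius about $d/N$, and near its boundary the loss is piecewise quadratic in the $a_j$. This is why linear convergence returns.

To see the cube root, say that a student *flips* a sample if it disagrees with the teacher about the sign there. A flip makes the network's output larger than what its average neuron predicts. If the students together flip every sample, they can compensate for an average neuron that is too short.

A student $e+u$ with $\|u\|\approx d/N$ flips a typical sample only if the unit vector $u/\|u\|$ has inner product about $N/d$ with it. A unit vector can have inner product $T$ with about $d/T^2$ chosen samples. Each student can thus flip about $d^3/N^2$ typical samples. Covering the training set requires
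$$m\cdot\frac{d^3}{N^2}\gtrsim N,\qquad\text{that is,}\qquad N\lesssim d\,m^{1/3}.$$
When $N\gg d^{3/2}$, such a student cannot flip even one typical sample, and further width is harmless.

## 5 Proof Overview

Theorem 3 follows by carrying out this construction (Appendix A). For the other theorems we delete zero neurons, since they affect neither the loss nor the gradient. Lemmas 2–5 hold on one event of probability at least $1-\beta$, defined in Appendix B.2.

### 5.1 Exact Recovery (Theorem 2): Ruling Out Cancellation

We use the residual decomposition of Zhou et al. (2021):
$$R=R_1+R_2,\qquad R_1(x)=\sum_is_i(x)\,v_i\cdot x,\qquad R_2=\sum_j\rho_j,$$
where $\rho_j(x)=|a_j\cdot x|-s_i(x)\,a_j\cdot x\ge0$ for $j\in T_i$. On the sample, $\rho_j$ vanishes outside the set of flips
$$M_j=\{k:s_i(x_k)\,a_j\cdot x_k\le0\}.$$

We must show that $R_2$ cannot cancel $R_1$. Zhou et al. detect misaligned neurons with a test function built from Hermite polynomials. We use cosines instead, because a bounded test function concentrates uniformly.

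**Lemma 1 (Test Function).** *Let $\omega=C_1r/\Delta^2$, with $C_1$ a large absolute constant. There is a function $h$, depending only on the teacher, with $|h|\le B:=Cr\omega^2$ and*
$$\text{(a) }\ \mathbb E|R_1|\ge c|v|/B,\qquad\text{(b) }\ |\mathbb E[hR_1]|\le e^{-\omega/2}|v|,\qquad\text{(c) }\ \mathbb E[h\rho_j]\ge c\|a_j\|\delta_j^2 .$$
*These bounds hold for arbitrary $v$ and $a_j$, and $c,C$ do not depend on $C_1$.*

Put $\theta=C_2B^2d\ell^2/N$, with $C_2$ a large absolute constant. Call a student *inner* if $\delta_j\le\theta$ and *outer* otherwise, and write
$$Q_p=\sum_{j\text{ outer}}\|a_j\|\delta_j^p .$$
The test function controls the outer neurons, and counting flips controls the inner ones.

**Lemma 2 (No Cancellation).** *If $N\ge K_*d\ell^3$, then $|v|\le K(F+\theta^3)$. If $N\ge K_*d\bar m^{1/3}\ell^3$, then*
$$|v|+\|R_2\|_2+Q_{7/4}+Q_2\le KF,\qquad\sum_j\|a_j\|\le K(1+F).$$

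### 5.2 Gradient Lower Bound (Theorem 4): Finding a Nearby Interpolant

Like Zhou et al. (2021), we correlate the gradient with the direction from a global minimum. Like Xu and Du (2023), we choose that minimum close to the current point. On a finite sample this means moving all students into their cells while making their sums exact.

The cost of this move is controlled by an error bound of the type introduced by Hoffman (1952). The next lemma gives a polynomial constant for it. Fix a teacher $i$ and put
$$t_k=|e_i\cdot x_k|,\qquad z_k=s_i(x_k)(I-e_ie_i^\top)x_k,\qquad P=\{u\perp e_i:\ t_k+z_k\cdot u\ge0\text{ for all }k\}.\tag{1}$$

**Lemma 3 (Error Bound).** *Let $N\ge K_*d\ell^3$. Take at most $m$ vectors $u_j\perp e_i$ and weights $p_j>0$ with sum one. Put $\bar u=\sum_jp_ju_j$ and $V_k=\sum_jp_j\max\{0,-t_k-z_k\cdot u_j\}$. There are $u_j'\in P$ with $\sum_jp_ju_j'=0$ and*
$$\sum_jp_j\|u_j-u_j'\|\le H\,(\|V\|_2+\|\bar u\|),\qquad H:=K\ell^{5/2}\sqrt{N\bar m/d}.$$

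Call $(a_j')$ a *target* for $W$ if $a_j'\in\mathcal C_i$ for $j\in T_i$ and $\sum_{j\in T_i}a_j'=w_i^*$ for all $i$. Every target interpolates the data. Write $D_j=\|a_j-a_j'\|$. Let $\phi_j=\theta\ell$ for inner neurons and $\phi_j=\delta_j^{7/8}$ for outer neurons.

**Lemma 4 (Correlation).** *If $N\ge K_*d\ell^3$, then every target and every gradient satisfy*
$$\sum_jg_j\cdot(a_j-a_j')\ge F^2-C|v|\sum_{j:\,a_j'\ne0}\phi_jD_j .$$

**Lemma 5 (Descent Direction).** *If $N\ge K_*d\bar m\ell^{11}$ and $\widehat L(W)\le\epsilon_0$, there is a target such that $\sum_jg_j\cdot(a_j-a_j')\ge F^2/2$ for every gradient, and*
$$\sum_jD_j\le KHF,\qquad S:=\sum_j\frac{D_j^2}{\|a_j\|}\le K(Q_2+\theta HF+F^2)\le KF .$$

Theorem 4 follows by Cauchy-Schwarz, and Theorem 5 by integrating along the flow. For Theorem 6 we track the distance to the set of interpolants, as in the aiming argument of Liu et al. (2023). This requires no smoothness.

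## 6 Conclusion

On a finite training set, individual student neurons need not match the teacher, but their sums match it exactly once there are $\widetilde\Theta(d\,\bar m^{1/3})$ samples. Gradient methods find such solutions locally from $\widetilde O(d\,\bar m)$ samples, with an extra dependence on the smallest neuron for constant step sizes. It remains open whether spurious local minima of small loss exist between these two sample sizes.

## A Proof of the Lower Bound (Theorem 3)

Use the notation (1) for teacher $1$. The $z_k$ are independent standard Gaussians in $e_1^\perp$, independent of the $t_k$. Let $\tau=d/(16N)$ and $J_0=\{k:t_k\le\tau\}$. With probability $1-e^{-cd}-C/N$, we have $|J_0|\le d/8$ and $0<t_k\le2\sqrt\ell$ for all $k$. Condition on such values of the $t_k$.

**Flipping one group of samples.** Let $\mu=\lfloor c_1d^3/(N\ell)^2\rfloor$ for a small constant $c_1$. Partition $[N]$ into $q=\lceil N/\mu\rceil$ groups $J_1,\dots,J_q$ of size at most $\mu$. If the constant in the hypothesis is small enough, then
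$$1\le\mu\le d/8,\qquad 8\le q\le CN^3\ell^2/d^3\le m-r .$$
For $j\in[q]$, let $u_j\perp e_1$ be the minimum-norm solution of
$$z_k\cdot u_j=-2t_k\quad(k\in J_j),\qquad z_k\cdot u_j=0\quad(k\in J_0\setminus J_j).$$
This Gaussian system has at most $d/4$ rows. Its least singular value is at least $\sqrt d/4$ with probability $1-e^{-cd}$, and then $\|u_j\|\le16\sqrt{\mu\ell/d}$.

The remaining $z_k$ are independent of $u_j$. A union bound gives, for all $j$ and all $k\notin J_0\cup J_j$,
$$|z_k\cdot u_j|\le3\sqrt\ell\,\|u_j\|\le48\sqrt{c_1}\,d/N\le\tau/2\le t_k/2 .$$
Since $N\le d^{3/2}$, the total failure probability is at most $C/N$. We have obtained
$$s_1(x_k)(e_1+u_j)\cdot x_k=-t_k\ \ (k\in J_j),\qquad s_1(x_k)(e_1+u_j)\cdot x_k\in[t_k/2,\,3t_k/2]\ \ (k\notin J_j).$$

**Assembling the student.** Set
$$a_j=\frac{\|w_1^*\|}{2q}(e_1+u_j)\quad(j\in[q]),\qquad a_0=\Big(1-\frac1q\Big)w_1^*-\sum_{j=1}^qa_j .$$
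Then $s_1(x_k)a_0\cdot x_k\ge\frac14(1-\frac1q)\|w_1^*\|t_k>0$. Each sample is therefore flipped by exactly one neuron, and
$$\sum_{j=0}^q|a_j\cdot x_k|=\Big(1-\frac1q\Big)\|w_1^*\|t_k+2\cdot\frac{\|w_1^*\|t_k}{2q}=|w_1^*\cdot x_k| .$$
Copy the other teacher neurons, and split any neuron into parallel pieces to reach width $m$. The training loss is zero. All of $a_0,\dots,a_q$ lie within angle $\tau\le\Delta/16$ of $e_1$, so $\hat w_1=(1-1/q)w_1^*$. This gives the claimed error.

**Gradient flow.** No neuron of this student is orthogonal to a sample. Nearby, $\widehat L$ is thus a convex quadratic in $(a_j)$ with minimum zero, and $W\mapsto(a_j)$ is a local diffeomorphism. Hence $\|\nabla\widehat L\|_F^2\ge\lambda\widehat L$ in a neighborhood, for some $\lambda>0$.

A flow started close enough has length at most $2(\widehat L(W(0))/\lambda)^{1/2}$. It stays in the neighborhood and converges to an interpolant with $\|v_1\|\ge\|w_1^*\|/(2q)$. ∎

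## B Proof of Exact Recovery (Theorem 2)

### B.1 Proof of Lemma 1

For $g\sim N(0,1)$, let $\psi(y)=\mathbb E[|g|\cos yg]$ and $\chi(y)=\mathbb E[\operatorname{sgn}(g)\sin yg]$. The functions $\chi,\psi,\psi',\psi''$ are bounded. Integration by parts on $[0,\infty)$ gives, as $y\to\infty$,
$$\psi(y)\sim-\sqrt{2/\pi}\,y^{-2},\qquad\chi(y)\sim\sqrt{2/\pi}\,y^{-1},\qquad\psi'(y)=O(y^{-3}).$$
Let $e$ be a unit vector and $\xi=ye+\xi^\perp$ with $\xi^\perp\perp e$. Independence of orthogonal coordinates gives
$$\mathbb E[\operatorname{sgn}(e\cdot x)\,x\cos(\xi\cdot x)]=\exp(-\|\xi^\perp\|^2/2)\,\big(\psi(y)e-\chi(y)\xi^\perp\big).\tag{2}$$
If $\|\xi^\perp\|\ge\omega\sin(\Delta/2)-1$, the exponential factor is at most $\exp(-\omega^2\Delta^2/32)\le e^{-\omega}$. Note also that $r\le\omega$.

**(a)** Choose $i$ with $\|v_i\|$ largest. Let $n\perp e_i$ be a unit vector with $v_i\in\operatorname{span}(e_i,n)$, and take $\xi=\omega e_i\pm n$. For one choice of sign, (2) shows that the $i$-th term of $\mathbb E[R_1\cos(\xi\cdot x)]$ has magnitude at least $c\|v_i\|/\omega^2$. The other terms total at most $Cr\omega e^{-\omega}\|v_i\|$. Since $\|v_i\|\ge|v|/r$, (a) follows.

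**(b)** Define
$$h(x)=\sqrt{\pi/2}-\sum_{l=1}^r\frac{\cos(\omega e_l\cdot x)}{\psi(\omega)},$$
so that $|h|\le Cr\omega^2$. Write $h=h_i+h_i'$, where $h_i$ consists of the constant and the $i$-th summand. By (2), $\mathbb E[h_is_ix]=0$ and $\|\mathbb E[h_i's_ix]\|\le Cr\omega^3e^{-\omega}$. This gives (b).

**(c)** Let $j\in T_i$ and $\delta=\delta_j$. By homogeneity we may take $a_j=u(\delta)$, where $u(t)=e_i\cos t+n\sin t$ and $n\perp e_i$ is a unit vector. Put
$$\Psi(y)=e^{-\omega^2(1-y^2)/2}\,\psi(\omega y)/\psi(\omega).$$
By (2), $\mathbb E[h_i\rho_j]=\mathbb E[h_i|a_j\cdot x|]=1-\Psi(\cos\delta)$.

If $\delta\le\pi/3$, the bound on $\psi'$ gives $\psi(\omega\cos\delta)/\psi(\omega)\le1+C\sin^2\delta$, and so $\Psi(\cos\delta)\le e^{-\sin^2\delta}$. If $\delta\ge\pi/3$, then $|\Psi(\cos\delta)|\le C\omega^2e^{-3\omega^2/8}\le1/2$. In both cases $\mathbb E[h_i\rho_j]\ge c\delta^2$.

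It remains to bound the contribution of $h_i'$. For $t\in[0,\delta]$ and $l\ne i$, the triangle inequality shows that the angle from $u(t)$ to the line of $e_l$ is at least $\max\{t,\Delta-t\}\ge\Delta/2$. Therefore
$$\Phi(t):=\mathbb E[h_i'\,|u(t)\cdot x|]=-\sum_{l\ne i}\Psi(e_l\cdot u(t))$$
and its first two derivatives are bounded by $Cr\omega^6e^{-\omega}$ on $[0,\delta]$. We have
$$\mathbb E[h_i'\rho_j]=\Phi(\delta)-\Phi(0)\cos\delta-\Phi'(0)\sin\delta .$$
By Taylor's theorem this has magnitude at most $Cr\omega^6e^{-\omega}\delta^2$, which is negligible for large $C_1$. ∎

### B.2 The Good Event

Let $\gamma=d\ell/N$ and assume $N\ge K_*d\ell^3$. The following five properties hold together with probability at least $1-\beta$.

**(E1)** For every nonempty $M\subseteq[N]$,
$$\Big\|\sum_{k\in M}x_kx_k^\top\Big\|\le C\big(d+|M|\log(eN/|M|)\big).$$
Indeed, an $n\times d$ Gaussian matrix has norm above $\sqrt d+\sqrt n+t$ with probability at most $e^{-t^2/2}$. Take $t^2=6n\log(eN/n)$ and a union bound over subsets. The failure probability is at most $1/N$. The case $M=[N]$ gives $\|R_1\|_2\le C|v|$ and $\|g_j\|\le CF$.

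**(E2)** For every $\tau>0$, the set $E_\tau=\{k:\min_i|e_i\cdot x_k|\le\tau\}$ has at most $KN\tau$ elements.

Daniels (1945) showed that the ratio of an empirical distribution function to its continuous population counterpart ever exceeds $y\ge1$ with probability $1/y$. Apply this to each $|e_i\cdot x|$ with $y=2r/\beta$.

**(E3)** Let $A$ be a Boolean combination of at most four halfspaces, possibly intersected with a level set $\{h>y\}$ or $\{-h>y\}$. For all such $A$, the empirical and Gaussian measures satisfy
$$|\mathbb P_N(A)-\mathbb P(A)|\le C\big(\sqrt{\gamma\,\mathbb P(A)}+\gamma\big).$$
This is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), with failure probability $1/N$. It applies because the class has at most $N^{Cd}$ traces on $2N$ points.

**(E4)** For every $v$, we have $\|R_1\|_1\ge c|v|/B$ and $|\langle h,R_1\rangle|\le|v|/B^2$.

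When $|v|=1$, the variables $|R_1|$ and $hR_1/B$ are $C$-subgaussian. Their means are $C$-Lipschitz in $v$, and by (E1) so are their empirical means. A union bound over a $1/N$-net of size $(3N)^{rd}$ bounds all deviations by $C\sqrt{r\gamma}$, with failure probability $1/N$. Now use Lemma 1(a,b).

**(E5)** For each teacher, the matrix $Z$ with rows $z_k$ satisfies, for all $y\in\mathbb R^N$,
$$\|Z^\top y\|\ge c\sqrt d\,\|y\|-C\sqrt\ell\sum_k|y_k| .$$
This is Theorem 1 of Raskutti et al. (2010) for a standard Gaussian $(d-1)\times N$ matrix. Its failure probability $Ce^{-cd}$ is at most $N^{-2}$ when $d\ge C'\ell$. When $d<C'\ell$, enlarging $C$ makes the right side nonpositive.

We record three consequences.

**Flips and cells.** A vector at angle $\delta$ from $e_i$ disagrees in sign with $e_i$ on a set of Gaussian measure $\delta/\pi$. By (E3),
$$|M_j|\le CN(\delta_j+\gamma),\qquad\text{and every nonzero }a\in\mathcal C_i\text{ is within angle }C\gamma\text{ of }e_i.\tag{3}$$

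**Large inner products.** Let $n$ be a unit vector, let $T\ge C_0\sqrt\ell$ with $C_0$ large, and put $M=\{k:|n\cdot x_k|\ge T\}$. By (E1), the sum $\Sigma=\sum_{k\in M}(n\cdot x_k)^2$ satisfies $\Sigma\le Cd+C\ell\,\Sigma/T^2\le Cd+\Sigma/2$. Hence
$$|M|\le Cd/T^2,\qquad\sum_{k\in M}|n\cdot x_k|\le Cd/T.\tag{4}$$

**Outer neurons.** Every outer neuron satisfies
$$\langle h,\rho_j\rangle\ge c\|a_j\|\delta_j^2,\qquad\|\rho_j\|_1\le C\|a_j\|\delta_j^2,\qquad\langle\mathbb 1_{E_{\delta_j}},\rho_j\rangle\ge c\|a_j\|\delta_j^2.\tag{5}$$

To prove (5), normalize $a_j=e_i\cos\delta+n\sin\delta$. Then $\rho_j\le2\delta|n\cdot x|$. Polar coordinates in the plane of $e_i$ and $n$ give $\mathbb P(\rho_j>\delta y)\le\delta e^{-y^2/8}$, so $\mathbb E\rho_j\le C\delta^2$.

Truncate $\rho_j$ at height $2C_0\delta\sqrt\ell$. By this tail bound and (4), truncation changes its Gaussian and empirical means by at most $C\delta\gamma$. Now integrate (E3) over the level sets of the truncated function and of the positive and negative parts of $h$. This gives
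$$|\langle h,\rho_j\rangle-\mathbb E[h\rho_j]|\le CB\delta\big(\sqrt{\delta\gamma}+\gamma\sqrt\ell\big),$$
and the same bound holds with $1$ in place of $h$. For $\delta>\theta$ the right side is at most $C\delta^2/\sqrt{C_2}$. With Lemma 1(c), this proves the first two bounds.

For the third, note that $\rho_j\ge\delta$ on the set $\{0<e_i\cdot x\le\delta/2,\ n\cdot x\le-2\}$. By (E3), this set has empirical measure at least $c\delta$.

### B.3 Proof of Lemma 2

**Step 1: reduce to the inner neurons.** Let $U=\sum_{j\text{ inner}}\|\rho_j\|_1$. Pair $R=R_1+R_2$ with $h$, and separately apply the triangle inequality to $R_1=R-R_2$. By (E4) and (5),
$$cQ_2\le B(F+U)+|v|/B^2,\qquad c|v|/B\le F+U+CQ_2 .$$
Since $B$ is large, these imply $|v|\le CB^2(F+U)$.

For $E\subseteq[N]$, let $U_E=\sum_{j\text{ inner}}\|\rho_j\mathbb 1_{E^c}\|_1$. All $\rho_j$ are nonnegative, so
$$U\le\|R_2\mathbb 1_E\|_1+U_E\le F+C\sqrt{|E|/N}\,|v|+U_E .$$
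Consequently, with $\alpha_0=c/B^4$,
$$|E|\le\alpha_0N\quad\Longrightarrow\quad|v|\le K(F+U_E).\tag{6}$$

**Step 2: count flips.** By (E2), fix $\tau=1/K$ with $|E_\tau|\le\alpha_0N/2$. Suppose an inner neuron with direction $e_i\cos\delta_j+n\sin\delta_j$ flips a sample $k\notin E_\tau$. Then
$$|n\cdot x_k|\ge\tau/(2\theta)\ge C_0\sqrt\ell .$$
By (4),
$$|M_j\setminus E_\tau|\le Kd\theta^2\le K\theta^3N,\qquad\|\rho_j\mathbb 1_{E_\tau^c}\|_1\le K\theta^3\|a_j\|.\tag{7}$$
Our sign convention also gives
$$\sum_{j:\,\delta_j\le1}\|a_j\|\le2\sum_ie_i\cdot\hat w_i\le K+2|v| .\tag{8}$$
Taking $E=E_\tau$ in (6) yields $|v|\le KF+K\theta^3(1+|v|)$. This proves the first claim.

Now assume $N\ge K_*d\bar m^{1/3}\ell^3$, so that $\theta\le K\bar m^{-1/3}/K_*$. Let $E$ be the union of $E_\tau$ and the sets $M_j$ of all inner neurons. Then $U_E=0$.

If $\bar m=m$, (7) gives $|E\setminus E_\tau|\le Km\theta^3N\le\alpha_0N/2$. If $\bar m=d^{3/2}$, it gives $|M_j\setminus E_\tau|<1$ for every inner $j$, so $E=E_\tau$. In both cases (6) yields $|v|\le KF$.

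**Step 3: the remaining bounds.** We have $\|R_2\|_2\le F+C|v|\le KF$. For every $\tau'>0$, (5), Cauchy-Schwarz and (E2) give
$$\sum_{j:\,\theta<\delta_j\le\tau'}\|a_j\|\delta_j^2\le C\langle\mathbb 1_{E_{\tau'}},R_2\rangle\le K\sqrt{\tau'}\,F .$$
The outer neurons with $\tau'/2<\delta_j\le\tau'$ thus contribute at most $K(\tau')^{1/4}F$ to $Q_{7/4}$. Summing over dyadic $\tau'\le2$ gives $Q_2\le2Q_{7/4}\le KF$. The bound on $\sum_j\|a_j\|$ follows from this and (8). ∎

### B.4 Proof of Theorem 2

Both bounds on $|v|$ follow from Lemma 2. Above the threshold, $F=0$ forces $v=0$ and $R_2=0$ on the sample. The latter says that $a_j\in\mathcal C_i$ for all $j\in T_i$. Conversely, these two conditions give $R=0$ on the sample. The angle bound is (3). ∎

## C Proof of the Gradient Lower Bound (Theorem 4)

### C.1 Proof of Lemma 3

By (3), $P$ lies in a ball of radius $\varrho=C\gamma$ about the origin. Let $(u_j')$ minimize $\sum_jp_j\|u_j'-u_j\|$ subject to $u_j'\in P$ and $\sum_jp_ju_j'=0$. The feasible set is a nonempty polytope, so the KKT conditions hold. They give vectors $\nu,\xi_j\perp e_i$ and $\lambda_j\in\mathbb R_+^N$ with
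$$\xi_j=Z^\top\lambda_j-\nu,\qquad\|\xi_j\|\le1,\qquad\xi_j\cdot(u_j'-u_j)=\|u_j'-u_j\|,\qquad\lambda_{jk}(t_k+z_k\cdot u_j')=0 .$$
Put $\Lambda_k=\max_j\lambda_{jk}$. Then
$$\sum_jp_j\|u_j'-u_j\|=\sum_jp_j\lambda_j\cdot(-t-Zu_j)+\nu\cdot\bar u\le\sqrt N\,\|\Lambda\|\,\|V\|_2+\|\nu\|\,\|\bar u\| .$$
By (E1), $\|\nu\|\le1+C\sqrt N\|\Lambda\|$. It therefore suffices to prove $\|\Lambda\|^2\le K\ell^5\bar m/d$.

**Step 1: a weighted bound on each multiplier.** Complementary slackness gives $t\cdot\lambda_j=-u_j'\cdot(\xi_j+\nu)$. Let bars denote $p$-weighted averages. Since the $u_j'$ average to zero, $t\cdot\bar\lambda\le\varrho$. Next, $\nu=Z^\top\bar\lambda-\bar\xi$ and $u_j'\in P$ imply
$$-u_j'\cdot\nu\le t\cdot\bar\lambda+\varrho\le2\varrho .$$
Hence $t\cdot\lambda_j\le3\varrho$ for every $j$.

**Step 2: the multipliers are close to each other.** Let $y=\lambda_j-\lambda_{j'}$. Then $\|Z^\top y\|\le2$ and $\sum_kt_k|y_k|\le6\varrho$. By (E2), for every $\tau>0$,
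$$\sum_k|y_k|\le\sqrt{KN\tau}\,\|y\|+6\varrho/\tau .$$
Insert this in (E5), taking $\tau=d/(K'N\ell)$ with $K'$ large enough to absorb the first term. Since $\varrho/\tau\le K\ell^2$, we get
$$\|\lambda_j-\lambda_{j'}\|\le\zeta:=K\ell^{5/2}/\sqrt d .$$

**Step 3: every constraint is slack for some neuron.** For each $k$, we have $\sum_jp_j(t_k+z_k\cdot u_j')=t_k>0$. Thus $\lambda_{jk}=0$ for some $j$. It follows that $\Lambda_k\le\zeta$. It also follows that $\Lambda_k\le2\max_j|\lambda_{jk}-\lambda_{1k}|$, which gives $\|\Lambda\|^2\le4m\zeta^2$.

For a bound independent of $m$, order the samples by increasing $t_k$. Then (E2) gives $t_k\ge k/(KN)$, and Step 1 gives $\Lambda_k\le3\varrho/t_k\le Kd\ell/k$. Therefore
$$\|\Lambda\|^2\le d^{3/2}\zeta^2+\sum_{k>d^{3/2}}(Kd\ell/k)^2\le K\ell^5d^{1/2}.$$
The smaller of the two bounds is the one required. ∎

### C.2 Proof of Lemma 4

A target interpolates the data, so
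$$\sum_jg_j\cdot(a_j-a_j')=F^2+\sum_j\langle R,I_j\rangle,\qquad I_j(x_k)=|a_j'\cdot x_k|-\sigma_{jk}\,a_j'\cdot x_k\ge0 .$$
The function $I_j$ is zero if $a_j'=0$, and it vanishes outside $M_j$. On $M_j$, the numbers $a_j\cdot x_k$ and $a_j'\cdot x_k$ have weakly opposite signs. Hence $I_j(x_k)\le2|(a_j-a_j')\cdot x_k|$. Since $R\ge R_1$, Cauchy-Schwarz gives
$$\langle R,I_j\rangle\ge-2|v|\,D_j\,\Big\|\frac1N\sum_{k\in M_j}x_kx_k^\top\Big\| .$$
By (E1) and (3), the matrix norm is at most $C\phi_j$. ∎

### C.3 Proof of Lemma 5

If $N\ge K_*d\bar m\ell^{11}/b^2$, the definitions of $\theta$ and $H$ give
$$\frac dN\,H\le\theta\ell H\le K\ell^{11/2}\sqrt{d\bar m/N}\le\frac{Kb}{\sqrt{K_*}}.\tag{9}$$
Here we use (9) with $b=1$. Let $\delta_0\in[\theta,1]$ be an angle to be chosen. Until it is chosen, $K$ does not depend on it.

**The target.** Set $a_j'=0$ whenever $\delta_j>\delta_0$. By Lemma 2, these neurons have $\sum\|a_j\|\le KF/\delta_0^2$.

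Write each retained neuron of $T_i$ as $a_j=\alpha_j(e_i+u_j)$ with $u_j\perp e_i$. Put $\alpha=\sum_j\alpha_j$ and $p_j=\alpha_j/\alpha$. The sum $\alpha(e_i+\bar u)$ of the retained neurons is within $KF/\delta_0^2$ of $w_i^*$. For small $\epsilon_0$ this implies
$$\alpha\ge w_{\min}/2,\qquad\big|\alpha-\|w_i^*\|\big|+\|\bar u\|\le KF/\delta_0^2 .$$
Also $2\alpha V_k\le R_2(x_k)$, so $\|V\|_2\le KF$.

Take $u_j'$ from Lemma 3 and set $a_j'=p_j\|w_i^*\|(e_i+u_j')$. This defines a target. The retained neurons satisfy
$$D_j\le\alpha_j\|u_j-u_j'\|+K\|a_j\|F/\delta_0^2,\qquad\|u_j-u_j'\|\le C(\delta_j+\gamma).\tag{10}$$
By Lemma 3, both $\sum_j\alpha_j\|u_j-u_j'\|$ and $\sum_jD_j$ are at most $KHF/\delta_0^2$.

**The correlation.** The inner neurons contribute at most $K\theta\ell HF/\delta_0^2$ to $\sum_{a_j'\ne0}\phi_jD_j$. By (10), the retained outer neurons contribute at most
$$C\delta_0^{1/8}Q_{7/4}+KFQ_{7/8}/\delta_0^2\le K\delta_0^{1/8}F+KF^{3/2}/\delta_0^2 .$$
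Here we used Lemma 2 and $Q_{7/8}^2\le Q_{7/4}\sum_j\|a_j\|$. Lemma 4 now gives
$$\sum_jg_j\cdot(a_j-a_j')\ge F^2\Big(1-K\delta_0^{1/8}-K\,\frac{\theta\ell H+\sqrt F}{\delta_0^2}\Big).$$
First choose $\delta_0$ inverse polynomial with $K\delta_0^{1/8}\le1/4$. Then choose $K_*$ and $\epsilon_0$, using (9), so that $\theta\le\delta_0$ and the last term is at most $1/4$. From now on $K$ absorbs $1/\delta_0$.

**The bound on $S$.** The discarded neurons contribute $\sum\|a_j\|\le KQ_2$. For the others, square (10). Its second term contributes at most $KF^2$ in total. Its first term contributes at most $CQ_2$ over the outer neurons, and at most
$$C\theta\sum_j\alpha_j\|u_j-u_j'\|\le K\theta HF$$
over the inner ones. Lemma 2 and (9) then give $S\le KF$. ∎

### C.4 Proof of Theorem 4

Since $\|G_j\|\ge\|a_j\|^{1/2}\|g_j\|$, Lemma 5 and Cauchy-Schwarz give $F^2/2\le\|G\|_F\sqrt S$. The bound $S\le KF$ proves the first inequality. For the second, combine (9) with
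$$S\le\frac{(\sum_jD_j)^2}{\min_j\|w_j\|^2}\le\frac{KH^2F^2}{\min_j\|w_j\|^2}.\tag{11}$$
∎

## D Proof of Local Convergence (Theorems 5 and 6)

### D.1 Proof of Theorem 5

The loss is locally Lipschitz and semialgebraic. For such functions, every absolutely continuous solution of the flow satisfies $\frac{d}{dt}\widehat L=-\|\dot W\|_F^2$ almost everywhere (Davis et al., 2020, Section 5). The loss therefore stays below $\epsilon_0$, and the flow stops if the loss reaches zero.

While the loss is positive, Theorem 4 gives
$$\frac d{dt}\widehat L^{-1/2}\ge\frac{\kappa^2}2,\qquad-\frac d{dt}\widehat L^{1/4}\ge\frac\kappa4\|\dot W\|_F .$$
The first inequality gives $\widehat L\le4/(\kappa^4t^2)$. The second shows that the trajectory has finite length, so it converges. If all limiting neurons are nonzero, the PL inequality of Theorem 4 eventually holds with a fixed positive constant. The decay is then exponential. Theorem 2 transfers both rates to the average neurons. ∎

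### D.2 Proof of Theorem 6

Let $\mathcal D=\mathcal D(W)$ be the Frobenius distance from $W$ to the set of interpolants. We use the elementary inequalities
$$\tfrac12(\|w\|+\|w'\|)\,\|w-w'\|\le\big\|\,\|w\|w-\|w'\|w'\,\big\|\le(\|w\|+\|w'\|)\,\|w-w'\| .$$
The left one gives $\mathcal D^2\le4S$ whenever Lemma 5 applies. In particular, the initial distance satisfies $\mathcal D_0\le K\epsilon_1^{1/4}b^5$. Interpolants have Frobenius norm at most $K$ by Lemma 2. The right inequality and (E1) therefore give $F\le K\mathcal D$ when $\mathcal D\le1$.

**One step.** Suppose $\mathcal D\le\mathcal D_0$ and $\min_j\|w_j\|\ge b/2$. We may assume $F>0$, since otherwise the iteration has stopped. For small $\epsilon_1$ the loss is below $\epsilon_0$.

Let $W'$ be a nearest interpolant. The angle between $w_j$ and $w_j'$ is at most $C\mathcal D/b$. By Theorem 2, the two neurons have the same nearest teacher and the same orientation, and $a_j'=\|w_j'\|w_j'$ defines a target for $W$.

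Moreover, $\delta_j\le C\gamma+C\mathcal D/b$. Outer neurons therefore have $\delta_j\le C\mathcal D/b$, and Lemma 2 gives $Q_2\le K(\mathcal D/b)^{1/4}F$. Applying Lemma 5 and (11) to bound $\mathcal D$, we obtain
$$\mathcal D^2\le K\big((\mathcal D/b)^{1/4}+\theta H\big)F,\qquad\mathcal D\le KHF/b.\tag{12}$$

For the target $W'$ we have $D_j\le3\|w_j\|\|w_j-w_j'\|$. Cauchy-Schwarz and Lemma 2 give
$$\sum_j\phi_jD_j\le3\mathcal D\Big(\sum_j\|a_j\|\phi_j^2\Big)^{1/2}\le K\mathcal D\,(\theta\ell+\sqrt F).$$
The map $w\mapsto\|w\|w$ has Jacobian $\|w\|(I+\bar w\bar w^\top)$, which is $C$-Lipschitz in operator norm. Since $\|g_j\|\le CF$, Lemma 4 yields
$$\sum_jG_j\cdot(w_j-w_j')\ge F^2-CF\mathcal D^2-KF\mathcal D\,(\theta\ell+\sqrt F)\ge F^2/2 .$$
The last step uses (12) and (9), with $\epsilon_1$ small and $K_*$ large. Also $\|G\|_F\le KF$. For $\eta\le\eta_0$, the next distance $\mathcal D_+$ thus satisfies
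$$\mathcal D_+^2\le\mathcal D^2-\eta F^2/2\le(1-\eta d^2/N^2)\,\mathcal D^2,\tag{13}$$
where the second inequality again uses (12) and (9).

**No neuron becomes small.** We argue by induction. Suppose the hypotheses of the previous paragraph hold at times $0,\dots,T$. By (12), $\mathcal D_t/F_t\le\Gamma(\mathcal D_t)$ for the nonincreasing function
$$\Gamma(y)=K\min\Big\{\frac Hb,\ \frac{(y/b)^{1/4}+\theta H}{y}\Big\}.$$
By (13), $\eta F_t\le4\Gamma(\mathcal D_t)(\mathcal D_t-\mathcal D_{t+1})$. Summing and splitting the integral at $y=\theta b$ gives
$$\sum_{t\le T}\eta\|G^{(t)}\|_F\le K\int_0^{\mathcal D_0}\Gamma(y)\,dy\le K(\mathcal D_0/b)^{1/4}+K\theta\ell H\le b/2 .$$
Here we used $\theta b\ge N^{-2}$, the bound on $\mathcal D_0$, and (9).

All neurons therefore still have norm at least $b/2$ at time $T+1$, and $\mathcal D_{T+1}\le\mathcal D_0$. This completes the induction. The iterates have finite total length, so they converge. Finally,
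$$\widehat L(W^{(t)})\le K\mathcal D_t^2\le(1-\eta d^2/N^2)^t,$$
and Theorem 2 identifies the average neurons of the limit. ∎
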